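# A Sharp Stepsize Barrier for Incrementally Updated Gradient Methods with Random Sampling and Variable Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the incrementally updated gradient method of Tseng and Yun for minimizing the sum of a convex function and $m$ functions with $(L/m)$-Lipschitz gradients. The gradient to be updated is sampled uniformly and independently, and the scaling matrices may vary arbitrarily with eigenvalues in $[\underline\lambda,\bar\lambda]$. With a fixed scaling and smooth convex data, this is the stochastic average gradient method, whose stepsize need not decrease with $m$. We show that a variable scaling removes this advantage in the worst case. For fixed $\underline\lambda<\bar\lambda$, the largest stepsize that guarantees convergence is asymptotic to

$$\frac{1}{mL\,(\underline\lambda^{-1/2}-\bar\lambda^{-1/2})^2}$$

as $m\to\infty$, for convex and for nonconvex components. For convex components we give explicit bounds for every $m\ge2$. We also show that shortening some steps of the stochastic average gradient method by a fraction $O(m^{-1/2})$ can make its expected iterates unbounded on a one-dimensional quadratic.

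**Keywords** Incrementally updated gradient method · Stochastic average gradient · Variable metric · Stepsize threshold · Lower bound · Parametric resonance

## 1 Introduction

We consider minimizing the sum of $m$ smooth functions and a convex function when $m$ is large. The *incrementally updated gradient* (IUG) method of Tseng and Yun [1], which extends a method of Blatt, Hero, and Gauchman [2], stores one gradient for each smooth function and refreshes only a few per iteration. It scales the stored sum by a matrix $H^k$ that may change freely within $\underline\lambda I\preceq H^k\preceq\bar\lambda I$. This freedom is offered in [1] as a way to bring in quasi-Newton information.

If no stored gradient is more than $K$ iterations old, and the Lipschitz constants of the gradients sum to $L$, then the method converges for stepsizes $\alpha<2\underline\lambda/(L(2K+1))$ [1, Theorem 4.1]. With one gradient per iteration we have $K\ge m-1$, so this condition is at best

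$$\frac{\alpha L}{\underline\lambda}<\frac1{m-1/2}.\tag{1}$$

Later analyses based on a delay bound also use stepsizes of order $1/(KL)$ [3–5].

Random sampling appears to offer a large improvement. Schmidt, Le Roux, and Bach [6] refresh a uniformly chosen gradient, which gives the stochastic average gradient (SAG) method. For smooth convex components and $H^k=I$, they prove convergence with the stepsize $1/(16L)$. If the sum is $\mu$-strongly convex and $Q=L/\mu$, the error falls by a constant factor every $O(m+Q)$ iterations. See [7] for a larger stepsize and [8] for proximal variants. It is natural to hope that sampling likewise removes the factor $m$ from (1).

In this paper we determine how much of this factor can be removed. We assume uniform independent sampling, equal Lipschitz constants $L/m$, and an objective that is bounded below. Let

$$\kappa=\bar\lambda/\underline\lambda,\qquad \epsilon=1-\kappa^{-1/2},\qquad \gamma=\alpha/\underline\lambda .\tag{2}$$

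Our contributions are threefold.

(i) For $\kappa>1$, the method can diverge on convex problems whenever $\gamma L>\epsilon^{-2}/(m-1/2)$; see Theorem 4.1. Thus sampling improves (1) by at most the factor $\epsilon^{-2}$, which is 4 when $\kappa=4$. This factor is asymptotically exact. For convex components, $\gamma L\le(4+\epsilon\sqrt m)^{-2}$ suffices for convergence (Theorem 5.1). For nonconvex components, $\gamma L\le\sigma/(\epsilon^2m)$ suffices for any $\sigma<1$ once $m$ is large in terms of $\kappa$ and $\sigma$ (Theorem 5.2).

(ii) Scalar matrices $H^k$ already force the same order. If $\epsilon^2m\min\{1,\gamma L\}\ge25$, then a periodic sequence of two stepsizes makes the expected iterates unbounded on a one-dimensional quadratic; see Theorem 4.2.

(iii) Suppose that the components are convex, the objective grows quadratically with modulus $\mu\le L$, $\epsilon^2m\ge1$, and $[\underline\lambda,\bar\lambda]$ meets $[\mu,L]$. Then, with the best stepsize, the worst-case number of iterations per digit of accuracy is of order $m+(\sqrt\kappa-1)^2mQ$; see Corollary 6.1.

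The closest earlier work that we know is [7, 9]. Morin and Giselsson [7] prove convergence of SAG on cocoercive operators for stepsizes of order $1/(mL)$, and their experiments with averaged rotations indicate that this order is necessary. Those operators are not gradients, whereas our examples are convex minimization problems. Banman et al. [9] show that periodic shifts in the data can destabilize momentum methods through parametric resonance. The same mechanism acts here, driven by the metric.

Several of our tools are borrowed. Realizing a complex gain by time-varying real matrices is familiar from the theory of stability radii [10], and the two-valued periodic coefficient goes back to Meissner [11]. The convergence proofs use multiplier inequalities in the manner of [12, 13], a gap function like that of [14], and linearization errors at the stored points as in [15].

## 2 Problem Setting and the Randomly Sampled IUG Method

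We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $\partial P$ and $P^*$ for the subdifferential and conjugate of a convex function $P$ [16]. We identify $\mathbb R^2$ with $\mathbb C$ when convenient. The problem is

$$\min_{x\in\mathbb R^n}\ F(x):=f(x)+P(x),\qquad f:=\sum_{i=1}^mf_i,$$

where $m\ge2$, each $f_i$ is smooth, and $P$ is proper, convex, and lower semicontinuous. A point $x$ is *stationary* if $-\nabla f(x)\in\partial P(x)$.

**Algorithm 1**

Step 1. Choose $x^0\in\operatorname{dom}P$ and $\alpha\in\,]0,1]$. Set $y_i^0=\nabla f_i(x^0)$ for all $i$, and $k=0$.

Step 2. Set $g^k=\sum_iy_i^k$, choose $H^k$, and compute

$$d^k=\arg\min_d\Big\{\langle g^k,d\rangle+\tfrac12\langle d,H^kd\rangle+P(x^k+d)\Big\},\qquad x^{k+1}=x^k+\alpha d^k .$$

Step 3. Draw $i_{k+1}$ uniformly from $\{1,\dots,m\}$, independently of the past. Set $y_i^{k+1}=\nabla f_i(x^{k+1})$ for $i=i_{k+1}$, and $y_i^{k+1}=y_i^k$ otherwise. Increase $k$ by 1 and go to Step 2.

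When $P\equiv0$ and $H^k=I$, this is SAG apart from the initialization.

**Assumption 2.1**

(a) *Each $\nabla f_i$ is Lipschitz continuous on $\mathbb R^n$ with constant $L/m$, and $\Delta:=F(x^0)-\inf F<\infty$.*

(b) *Each $H^k$ is a symmetric matrix determined by the problem data and $i_1,\dots,i_k$, and $\underline\lambda I\preceq H^k\preceq\bar\lambda I$, where $0<\underline\lambda\le\bar\lambda$.*

We say that the method *converges* if, with probability one, $d^k\to0$ and every cluster point of $\{x^k\}$ is stationary. This is the conclusion of [1, Theorem 4.1].

Let $\mathbb E_k$ denote expectation given $i_1,\dots,i_k$, which determine $g^k$ and $x^{k+1}$. For each $k$, the quantities below take finitely many values, so all expectations exist. For random sequences $a$ and $a'$ we write

$$\langle a,a'\rangle_N=\sum_{k=0}^{N-1}\mathbb E\langle a^k,a'^k\rangle,\qquad \|a\|_N^2=\langle a,a\rangle_N .$$

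In addition to (2), we set

$$\theta=1/m,\qquad \beta=\gamma/\sqrt\kappa,\qquad \delta=\epsilon^2\gamma,\qquad \nu=2/(2-\theta).$$

Dividing $F$ and all $H^k$ by $L$ leaves the iterates unchanged and replaces $\gamma$ by $\gamma L$. **We therefore take $L=1$ in all proofs.**

## 3 Properties of Steps and Stored Gradients

In this section we describe the steps that a variable metric can produce and the error in the stored gradients. Let

$$s^k=\alpha d^k,\qquad w^k=-H^kd^k,\qquad p^k=w^k-g^k .$$

By Fermat's rule, $p^k\in\partial P(x^k+d^k)$. We also define

$$D_k=-\langle s^k,w^k\rangle,\qquad G_k=P(x^k)-P(x^k+d^k)+\langle p^k,d^k\rangle,$$

$$z_i^k=\nabla f_i(x^{k+1})-y_i^k,\qquad z^k=\sum_iz_i^k,\qquad Z_k=\sum_i\|z_i^k\|^2 .$$

The eigenvalues of $\alpha(H^k)^{-1}$ lie in $[\gamma/\kappa,\gamma]$, and $g^{k+1}-g^k=z^k_{i_{k+1}}$. Hence

$$\|s^k\|^2\le\gamma D_k,\qquad \|w^k\|^2\le(\kappa/\gamma)D_k,\tag{3}$$

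$$\mathbb E_k[g^{k+1}-g^k]=\theta z^k,\qquad \mathbb E_k\|g^{k+1}-g^k\|^2=\theta Z_k,\qquad \|z^k\|^2\le mZ_k .\tag{4}$$

Let $b_c$ and $b_r$ be the midpoint and half-length of $[\gamma/\kappa,\gamma]$. The first lemma underlies both the lower and the upper bounds.

**Lemma 3.1** *For $s,w\in\mathbb R^n$, the following are equivalent.*

(a) *$s=-\alpha H^{-1}w$ for some symmetric $H$ with $\underline\lambda I\preceq H\preceq\bar\lambda I$.*

(b) *$\|s+b_cw\|\le b_r\|w\|$.*

(c) *$\|s+\beta w\|^2\le-\delta\langle s,w\rangle$.*

*Proof* Since $2b_c=2\beta+\delta$ and $b_c^2-b_r^2=\beta^2$, expanding the squares shows that (b) and (c) are the same. Clearly (a) implies (b).

Assume (b), and let $w\neq0$, the other case being trivial. Put $t=\|s+b_cw\|/\|w\|\le b_r$. There is a symmetric orthogonal matrix $R$ (a reflection or the identity) with $tRw=-(s+b_cw)$. Then $\alpha H^{-1}=b_cI+tR$ satisfies (a). □

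**Lemma 3.2** *Under Assumption 2.1, $G_k\ge0$ and*

$$P(x^{k+1})-P(x^k)\le\langle p^k,s^k\rangle-\alpha G_k .\tag{5}$$

*If $\sum_k\mathbb E(\|s^k\|^2+Z_k)<\infty$, then the method converges.*

*Proof* The subgradient inequality at $x^k+d^k$ gives $G_k\ge0$. Convexity gives $P(x^{k+1})-P(x^k)\le\alpha(P(x^k+d^k)-P(x^k))$, which is (5).

If the sum is finite, then $d^k\to0$ and $\nabla f(x^{k+1})+p^k=z^k+w^k\to0$ with probability one. Since $p^k\in\partial P(x^k+d^k)$ and the graph of $\partial P$ is closed, every cluster point is stationary. □

We will compare $g^k$ with an exponential average of full gradients. Let

$$\bar g^0=g^0,\qquad \bar g^{k+1}=(1-\theta)\bar g^k+\theta\nabla f(x^{k+1}),\qquad \zeta^k=g^k-\bar g^k .$$

**Lemma 3.3** *For every $N$, we have $\|\zeta\|_N^2\le\frac\nu2\sum_{k<N}\mathbb EZ_k$.*

*Proof* We have $\zeta^{k+1}=(1-\theta)\zeta^k+(z^k_{i_{k+1}}-\theta z^k)$. By (4), the last term has conditional mean zero and conditional second moment at most $\theta Z_k$. Thus

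$$\mathbb E\|\zeta^{k+1}\|^2\le(1-\theta)^2\,\mathbb E\|\zeta^k\|^2+\theta\,\mathbb EZ_k .$$

Summing over $k<N$ and using $\zeta^0=0$ gives the result. □

## 4 Divergence with Large Stepsizes

Throughout this section, $P\equiv0$, so that $w^k=g^k$. If $f_i(x)=\|x\|^2/(2m)$ for all $i$, then (4) gives

$$\mathbb E_kg^{k+1}=(1-\theta)g^k+\theta x^{k+1}.\tag{6}$$

This leads us to consider, for $h\in\mathbb C$, the recursion

$$\tilde x^{k+1}=\tilde x^k-h\tilde g^k,\qquad \tilde g^{k+1}=(1-\theta)\tilde g^k+\theta\tilde x^{k+1},\qquad \tilde g^0=\tilde x^0\ne0 .\tag{7}$$

Its characteristic polynomial is $\pi_h(\omega)=(\omega-1)(\omega-1+\theta)+\theta h\omega$, and the product of the roots is $1-\theta$. For large $m$ and real $h$ of order one, (7) is a weakly damped oscillator, and a small imaginary part in $h$ overcomes the damping.

**Lemma 4.1**

(a) *If $h\neq0$, then $\limsup_k|\tilde x^k|^{1/k}$ is the largest modulus of a root of $\pi_h$. It is a limit if the two moduli differ.*

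(b) *If $(m-1/2)\delta>1$, then there exist $h\in\mathbb C$ with $|h-b_c|<b_r$ and a root $\omega$ of $\pi_h$ with $|\omega|>1$.*

*Proof* (a) The sequence $\{\tilde x^k\}$ obeys the linear recurrence with characteristic polynomial $\pi_h$. Since $\tilde x^1=(1-h)\tilde x^0$ and $\pi_h(1-h)=(1-\theta)h^2\ne0$, it is not a geometric sequence. Hence both fundamental solutions occur in it with nonzero coefficients.

(b) As in Lemma 3.1, the condition on $h$ is $|h-\beta|^2<\delta\operatorname{Re}h$. Let $M=2m-1$, so that $\delta>2/M$. If $\beta>2M$, take $h=\beta$. Then $\pi_h(-1)=\theta(2M-\beta)<0$, so there is a root below $-1$.

Otherwise, choose $\varphi\in\,]0,\pi]$ with $M(1-\cos\varphi)=\beta$. A number $\omega\neq0$ is a root of $\pi_h$ exactly when

$$h=h(\omega):=m(\omega^{-1}-1)(\omega-1+\theta).$$

We compute $h(e^{\mathrm i\varphi})=M(1-\cos\varphi)-\mathrm i\sin\varphi=\beta-\mathrm i\sin\varphi$. Moreover,

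$$\sin^2\varphi\le2(1-\cos\varphi)=2\beta/M<\delta\beta .$$

Thus $h(e^{\mathrm i\varphi})$ satisfies the strict inequality. By continuity, so does $h(\omega)$ for $\omega=(1+t)e^{\mathrm i\varphi}$ with $t>0$ small. □

We now state the main lower bound. Growth of the mean does not by itself exclude convergence with probability one. Part (b) closes this gap with a third variable that accumulates the excursions of the first two.

**Theorem 4.1** *Suppose that $\kappa>1$ and*

$$\gamma L>\frac1{\epsilon^2(m-1/2)} .$$

(a) *Let $n=2$, $f_i(x)=L\|x\|^2/(2m)$, and $x^0\ne0$. There is a deterministic sequence $\{H^k\}$ satisfying Assumption 2.1(b) for which $\lim_k\|\mathbb Ex^k\|^{1/k}>1$.*

(b) *Let $n=3$. There exist identical convex functions $f_i$ with bounded level sets and a rule $H^k=H(x^k,g^k)$, satisfying Assumption 2.1, with the following property. For every $p_0<1$ there is an $x^0$ such that, with probability at least $p_0$, we have $F(x^k)\to\infty$ and $\inf_k\|d^k\|>0$.*

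*Proof* Take $h$ and $\omega$ from Lemma 4.1(b).

(a) Run (7) from $\tilde x^0=x^0$. By Lemma 3.1, there is an admissible $H^k$ with $\alpha(H^k)^{-1}\tilde g^k=h\tilde g^k$. These matrices are deterministic, so (6) and induction give $\mathbb Ex^k=\tilde x^k$ and $\mathbb Eg^k=\tilde g^k$. The second root of $\pi_h$ has modulus below 1, and Lemma 4.1(a) applies.

(b) Write $x=(\xi,u)\in\mathbb C\times\mathbb R$. Let $f_i(x)=\theta(|\xi|^2/2+\phi(u))$, where $\phi(u)=u^2/2$ for $|u|\le1$ and $\phi(u)=|u|-1/2$ otherwise. As long as all iterates have had $u\ge1$, we have $g^k=(a^k,1)$ with $a^k\in\mathbb C$. Put

$$\ell^k=\xi^k+m(\omega-1)a^k,$$

and let $\sigma^k=\ell^k/|\ell^k|$, with $\sigma^k=1$ if $\ell^k=0$. We want the steps

$$\xi^{k+1}=\xi^k-ha^k+t\sigma^k,\qquad u^{k+1}=u^k-\beta+t|a^k|,\tag{8}$$

where $t=b_r-\max\{|h-b_c|,|\beta-b_c|\}>0$.

The vector $(\sigma^k,|a^k|)$ has norm $\|g^k\|$, so (8) satisfies $\|s^k+b_cg^k\|\le b_r\|g^k\|$. By Lemma 3.1, it is produced by an admissible matrix $H(x^k,g^k)$. When the last entry of $g$ differs from 1, we set $H(x,g)=\bar\lambda I$.

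We first study the process that starts from $\xi^0=0$ and follows (8) for all $k$, whatever the value of $u^k$. As in (6), $\mathbb E_ka^{k+1}=(1-\theta)a^k+\theta\xi^{k+1}$. Together with $\pi_h(\omega)=0$, this gives

$$\mathbb E_k\ell^{k+1}=\omega(\ell^k+t\sigma^k).$$

Hence $\mathbb E_k|\ell^{k+1}|\ge|\ell^k|+t$, and so $\mathbb E_k|\ell^{k+j}|\ge tj$ for all $j\ge0$. We also have

$$\xi^k=m\big(\mathbb E_ka^{k+1}-(1-\theta-\theta h)a^k\big)-t\sigma^k .$$

Therefore $|\ell^k|\le C(|a^k|+\mathbb E_k|a^{k+1}|+1)$ for a deterministic constant $C$, and

$$\mathbb E_k\big(|a^{k+j}|+|a^{k+j+1}|\big)\ge tj/C-1 .$$

It follows that $\mathbb E_k\sum_{j<N}|a^{k+j}|$ is at least a fixed quadratic function of $N$ with positive leading coefficient. By (8), there is then a deterministic $N$ such that $X_k:=u^{k+N}-u^k$ satisfies

$$\mathbb E_kX_k\ge1,\qquad X_k\ge-\beta N\qquad\forall k .$$

Let $X_k'=\min\{X_k,\ m^N(1+\beta N)\}$. Given $i_1,\dots,i_k$, the variable $X_k$ is determined by $m^N$ equally likely outcomes. If none of them is truncated, then $\mathbb E_kX_k'\ge1$. If one is, then $\mathbb E_kX_k'\ge(1+\beta N)-\beta N=1$.

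The variables $X_0',X_N',X_{2N}',\dots$ are thus uniformly bounded and have conditional means at least 1. By the strong law for bounded martingale differences, their partial sums tend to $\infty$ with probability one. Since $u^k$ decreases by at most $\beta$ per iteration, $u^k-u^0\to\infty$ with probability one.

The process $u^k-u^0$ does not depend on $u^0$. For $u^0$ large enough, the event $\inf_ku^k\ge1$ therefore has probability at least $p_0$. On this event Algorithm 1 coincides with (8). Thus $F(x^k)\ge u^k-1/2\to\infty$ and $\|d^k\|\ge\|g^k\|/\bar\lambda\ge1/\bar\lambda$. □

The matrices in Theorem 4.1 turn the search direction. The next theorem shows that, up to a constant factor, it is enough to change its length.

**Theorem 4.2** *Suppose that $\epsilon^2m\min\{1,\gamma L\}\ge25$. There exist $L'\in\,]0,L]$ and a deterministic periodic sequence $\{H^k\}$, taking two values in $[\underline\lambda,\bar\lambda]$, such that the following holds. For $n=1$, $f_i(x)=L'x^2/(2m)$, and any $x^0\ne0$, we have $\limsup_k|\mathbb Ex^k|^{1/k}>1$.*

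*Proof* Let $N_1=\lceil\epsilon m/3\rceil$ and $N_2=N_1+\lfloor\epsilon N_1\rfloor$. For $j=1,2$, let $\varphi_j=\pi/(2N_j)$ and

$$c_j=m\big(2-\theta-2\sqrt{1-\theta}\cos\varphi_j\big)=m\big(1-\sqrt{1-\theta}\big)^2+4m\sqrt{1-\theta}\,\sin^2(\varphi_j/2).$$

Then

$$c_1\le\theta+m\varphi_1^2\le\frac{1+9\pi^2/4}{\epsilon^2m}\le\gamma,$$

so $L':=c_1/\gamma\le1$. By concavity of the sine,

$$1\ge c_2/c_1\ge(N_1/N_2)^2\ge(1-\epsilon)^2=1/\kappa .$$

Hence we may take $\alpha/H^k=c_1/L'$ for $N_1$ iterations, then $\alpha/H^k=c_2/L'$ for $N_2$ iterations, and repeat.

We have $\mathbb Eg^{k+1}=(1-\theta)\mathbb Eg^k+\theta L'\,\mathbb Ex^{k+1}$. Put $\psi_k=(1-\theta)^{-k/2}\,\mathbb Eg^k$ and $\psi_{-1}=\sqrt{1-\theta}\,\psi_0$. Eliminating $\mathbb Ex^k$ gives

$$\psi_{k+1}=2\cos\varphi_j\,\psi_k-\psi_{k-1}$$

whenever iteration $k$ uses $c_j$. Since $N_j\varphi_j=\pi/2$, a run of $N_j$ such iterations multiplies $(\psi_k,\psi_{k-1})$ by

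$$\frac1{\sin\varphi_j}\begin{pmatrix}\cos\varphi_j&-1\\1&-\cos\varphi_j\end{pmatrix}.$$

This matrix sends $(1,1)$ to $\tan(\varphi_j/2)\,(-1,1)$, and $(-1,1)$ to $-\cot(\varphi_j/2)\,(1,1)$. A full period therefore has the eigenvectors $(1,1)$ and $(-1,1)$, with eigenvalues $-\Lambda$ and $-1/\Lambda$, where

$$\Lambda=\frac{\tan(\varphi_1/2)}{\tan(\varphi_2/2)}\ge\frac{N_2}{N_1}.$$

The initial vector has a nonzero component along $(1,1)$.

It remains to compare $\Lambda$ with the damping. The hypothesis gives $m\ge25$, $\epsilon N_1\ge8$, and $\epsilon m\ge\frac{75}{28}N_1$. Thus

$$4(N_2-N_1)(m-1)\ge4\cdot\tfrac89\,\epsilon N_1\cdot\tfrac{24}{25}\,m\ge\tfrac{64}7N_1^2>(N_1+N_2)^2,$$

where the last inequality uses $N_2\le2N_1$. Consequently,

$$\ln\Lambda\ge\frac{2(N_2-N_1)}{N_1+N_2}>\frac{N_1+N_2}{2(m-1)}\ge-\frac{N_1+N_2}2\ln(1-\theta).$$

So $|\mathbb Eg^k|$ grows geometrically along multiples of the period. Since $|\mathbb Eg^k|\le L'\max_{j\le k}|\mathbb Ex^j|$, the result follows. □

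For the stepsize $\gamma=1/(16L)$ of [6] and $m>400$, we can take $\epsilon=20/\sqrt m$. No step is then longer than $1/(16L)$, and none is shortened by more than the fraction $40/\sqrt m$.

## 5 Convergence Below the Threshold

In this section we show that the bound of Theorem 4.1 is asymptotically exact. We begin with convex components. If $\phi$ is convex with $\ell$-Lipschitz gradient, then $\phi^*$ is strongly convex with modulus $1/\ell$, and

$$\phi(x)-\phi(x')-\langle\nabla\phi(x'),x-x'\rangle\ge\frac1{2\ell}\|\nabla\phi(x)-\nabla\phi(x')\|^2;\tag{9}$$

see [17, Theorem 2.1.5].

Let $x_i^k$ be the point at which $y_i^k$ was evaluated, and define

$$\Gamma_k=\sum_i\big(f_i(x^k)-f_i(x_i^k)-\langle y_i^k,x^k-x_i^k\rangle\big).$$

Let $\tilde\Gamma_k$ be the same sum with $x^{k+1}$ in place of $x^k$. With $\lambda=1+\beta/\alpha$, define

$$T_k=\min_q\Big\{\tfrac12\|g^k+q\|^2+\lambda^{-1}\big(P(x^k)+P^*(q)-\langle x^k,q\rangle\big)\Big\}\ge0 .\tag{10}$$

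When $P\equiv0$, this is $\|g^k\|^2/2$, the kinetic energy of the oscillator. Finally, let $A_k=\langle z^k,s^k\rangle$ and $e^k=s^k+\beta w^k$. By Lemma 3.1, $\|e^k\|^2\le\delta D_k$.

**Lemma 5.1** *Suppose that Assumption 2.1 holds with $L=1$ and that each $f_i$ is convex. Then $\Gamma_0=0$, $\Gamma_k\ge0$, $Z_k\le2\theta\tilde\Gamma_k$, $\mathbb E_k\Gamma_{k+1}=(1-\theta)\tilde\Gamma_k$, and*

$$F(x^{k+1})-F(x^k)\le A_k-D_k-\alpha G_k,\tag{11}$$

$$\mathbb E_k\Gamma_{k+1}-\Gamma_k\le A_k-\theta\tilde\Gamma_k,\tag{12}$$

$$m\beta(\mathbb E_kT_{k+1}-T_k)\le-A_k+\frac{\|z^k+me^k\|^2}{4m}+\frac\beta2Z_k .\tag{13}$$

*Proof* The first three claims follow from the initialization and (9). The fourth holds because Step 3 sets one uniformly chosen term of $\tilde\Gamma_k$ to zero.

Convexity gives $f(x^{k+1})-f(x^k)\le\langle g^k,s^k\rangle+A_k$. Adding (5) yields (11). The same inequality shows that $\tilde\Gamma_k\le\Gamma_k+A_k$, which yields (12).

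To prove (13), we drop the superscript $k$. Let $q$ attain the minimum in (10), and put $\tilde w=g+q$ and $\tilde e=s+\beta\tilde w$. Optimality of $q$ means that $q\in\partial P(x-\lambda\tilde w)$. Since $p\in\partial P(x+d)$ and $\partial P$ is monotone,

$$\langle p-q,\tilde e\rangle-\lambda^{-1}\langle p-q,s\rangle=\frac\beta\lambda\langle p-q,\,d+\lambda\tilde w\rangle\ge0,\tag{14}$$

where the equality uses $(\lambda-1)\alpha=\beta$.

Using the same $q$ to bound $T_{k+1}$, we obtain from (4) and (5) that

$$\mathbb E_kT_{k+1}-T_k\le\theta\langle\tilde w,z\rangle+\tfrac12\theta Z_k+\lambda^{-1}\langle p-q,s\rangle .$$

Multiply by $m\beta$ and add $A_k$. By (14) and $\beta(p-q)=e-\tilde e$, this gives

$$m\beta(\mathbb E_kT_{k+1}-T_k)+A_k\le\langle\tilde e,z+me\rangle-m\|\tilde e\|^2+\frac\beta2Z_k .$$

Maximizing the right-hand side over $\tilde e$ proves (13). □

**Theorem 5.1** *Suppose that Assumption 2.1 holds, each $f_i$ is convex, and*

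$$\gamma L\le\frac1{(4+\epsilon\sqrt m)^2}.$$

*Then Algorithm 1 converges.*

*Proof* Fix $N$. By (11), $\Delta+\sum_{k<N}\mathbb EA_k\ge\sum_{k<N}\mathbb ED_k\ge0$. Denote the left-hand side by $X^2$, with $X\ge0$. Then (3), (12), and Lemma 3.3 give

$$\|e\|_N\le\sqrt\delta\,X,\qquad \|s\|_N\le\sqrt\gamma\,X,\qquad \sum_{k<N}\mathbb EZ_k\le2X^2,\qquad \|\zeta\|_N\le\sqrt\nu\,X .\tag{15}$$

In particular, $\|z\|_N\le\sqrt{2m}\,X$ by (4). To reach the sharp constant, we must remove the factor $\sqrt2$.

Let $\bar z^k=\nabla f(x^{k+1})-\bar g^k=z^k+\zeta^k$, and let

$$\bar\Gamma_k=f(x^k)+f^*(\bar g^k)-\langle x^k,\bar g^k\rangle\ge0,$$

so that $\bar\Gamma_0=0$. The function $\phi(y)=f(x^{k+1})+f^*(y)-\langle x^{k+1},y\rangle$ is strongly convex with modulus 1 and has minimum value 0 at $\nabla f(x^{k+1})$. Hence

$$\begin{aligned}\bar\Gamma_{k+1}=\phi(\bar g^{k+1})&\le(1-\theta)\phi(\bar g^k)-\tfrac12\theta(1-\theta)\|\bar z^k\|^2\\&\le\phi(\bar g^k)-\frac\theta\nu\|\bar z^k\|^2\\&\le\bar\Gamma_k+\langle\bar z^k,s^k\rangle-\frac\theta\nu\|\bar z^k\|^2,\end{aligned}$$

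where the second inequality uses $\phi(\bar g^k)\ge\|\bar z^k\|^2/2$, and the third uses the convexity of $f$. Summing and using (15), we get $\|\bar z\|_N^2\le\nu m(1+\sqrt{\nu\gamma})X^2$. Therefore $\|z\|_N\le\chi\sqrt m\,X$, where

$$\chi=\min\Big\{\sqrt2,\ \sqrt\nu\,\big(1+\tfrac12\sqrt{\nu\gamma}+m^{-1/2}\big)\Big\}.$$

Summing (13) and using (15) now yields

$$\Big(1-\tfrac14\big(\chi+\sqrt{m\delta}\big)^2-\beta\Big)X^2\le\Delta+m\beta T_0 .\tag{16}$$

We claim that the coefficient of $X^2$ is positive. Let $t=1/(4+\epsilon\sqrt m)\le1/4$. Then $\beta\le\gamma\le t^2$ and $\sqrt{m\delta}\le1-4t$.

If $t\ge1/8$, the coefficient is at least $1-\frac14(\sqrt2+\frac12)^2-\frac1{16}>0$.

If $t<1/8$, then $\epsilon\sqrt m>4$, so $m^{-1/2}<2t$ and $\sqrt\nu\le1+1/(3m)\le1+t/6$. Thus

$$\chi\le(1+t/6)\big(1+\tfrac t2(1+t/6)+2t\big)\le1+3t,$$

and the coefficient is at least $1-(1-t/2)^2-t^2>0$.

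By (16), $X$ is bounded independently of $N$. The result follows from (15) and Lemma 3.2. □

For $\kappa=1$, the theorem returns the stepsize $1/(16L)$ of [6]. We next drop convexity. Inequality (9) is then unavailable, and we use Lipschitz continuity to control the second differences of $\bar g^k$.

**Theorem 5.2** *For any $\kappa>1$ and $\sigma\in\,]0,1[$, there is an integer $m_0$, depending only on $\kappa$ and $\sigma$, with the following property. If $m\ge m_0$, Assumption 2.1 holds, and $\gamma L\le\sigma/(\epsilon^2m)$, then Algorithm 1 converges.*

*Proof* By enlarging $L$ before normalizing, we may assume that $m\delta=\sigma$. Then $m\gamma$ and $b:=m\beta$ depend only on $\kappa$ and $\sigma$. Take $m\ge2b$, so that $2\beta\le1$.

For a sequence $a$, write $\dot a^k=m(a^{k+1}-a^k)$, and let $v=\dot x=ms$. Below, $C$ denotes constants depending only on $\kappa$ and $\sigma$, and $C'$ denotes constants independent of $N$. We write $U\lesssim V$ if

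$$U\le V+Cm^{-1/2}\|v\|_N^2+C' .$$

If $a^{k+1}=(1-\rho)a^k+\rho c^k$ with $0<\rho\le1$ and $a^0$ deterministic, then Minkowski's inequality gives

$$\|a\|_N\le\|c\|_N+\|a^0\|/\sqrt\rho .\tag{17}$$

*Auxiliary sequences.* We have

$$z_i^k=\mathbf 1_{\{i_k\ne i\}}z_i^{k-1}+\nabla f_i(x^{k+1})-\nabla f_i(x^k),$$

where the first term is absent for $k=0$, and $i_k$ is independent of $z_i^{k-1}$. Hence $\|z_i\|_N\le\sqrt{1-\theta}\,\|z_i\|_N+\theta\|s\|_N$, so $\|z_i\|_N\le2\|s\|_N$. By Lemma 3.3,

$$\|\zeta\|_N^2\le\sum_{k<N}\mathbb EZ_k\le4\|v\|_N^2/m .\tag{18}$$

Let $\hat g^0=g^0$ and $\hat g^k=\bar g^{k-1}$ for $k\ge1$. Put $\hat z^k=\nabla f(x^k)-\hat g^k$ and $\hat w=\hat g+p$. Then $\dot{\hat g}=\hat z$, and $\dot{\hat z}^k+\hat z^k=m(\nabla f(x^{k+1})-\nabla f(x^k))$. Thus

$$\|\dot{\hat z}+\hat z\|_N\le\|v\|_N .\tag{19}$$

Since $\hat z^0=0$, (17) gives $\|\hat z\|_N\le\|v\|_N$, and hence $\|\dot{\hat z}\|_N\le2\|v\|_N$. Also $\|w\|_N\le C\|v\|_N$. Since $w-\hat w=\zeta+\theta\hat z$, (18) gives $\|w-\hat w\|_N\le3m^{-1/2}\|v\|_N$.

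Let $q^0=p^0$ and $q^{k+1}=q^k+2\beta(p^k-q^k)$. Put $r=\dot q=2b(p-q)$ and $u=\hat g+q$. Then

$$b\hat w=bu+r/2,\qquad \dot u=\hat z+r .\tag{20}$$

It follows that $u^{k+1}=(1-2\beta)u^k+2\beta(\hat w^k+\hat z^k/(2b))$. By (17) and (20), both $\|u\|_N$ and $\|\dot u\|_N$ are at most $C\|v\|_N+C'$.

*Three inequalities.* Lemma 3.1 gives $\|v+bw\|_N^2\le-\sigma\langle v,w\rangle_N$, and (3) gives $-\langle v,w\rangle_N\ge\|v\|_N^2/(m\gamma)$. Replacing $w$ by $\hat w$, we obtain

$$\|v+b\hat w\|_N^2+\langle v,\hat w\rangle_N\lesssim-\frac{1-\sigma}{m\gamma}\|v\|_N^2 .\tag{21}$$

By (5) and the Lipschitz continuity of $\nabla f$,

$$F(x^{k+1})-F(x^k)\le\langle\nabla f(x^k)+p^k,s^k\rangle+\tfrac12\|s^k\|^2 .\tag{22}$$

Since $\nabla f(x^k)+p^k=\hat w^k+\hat z^k$ and $F$ is bounded below, this gives

$$-\langle v,\hat w+\hat z\rangle_N\lesssim0 .\tag{23}$$

Next, let $J_k=P(x^k)+P^*(q^k)-\langle x^k,q^k\rangle$, which is finite and nonnegative. Since $x^k+d^k\in\partial P^*(p^k)$, convexity gives

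$$P^*(q^{k+1})-P^*(q^k)\le2\beta\langle x^k+d^k,\,p^k-q^k\rangle .$$

Combining this with (5), we get

$$J_{k+1}-J_k\le\big(1+2\beta(1-\alpha)/\alpha\big)\langle p^k-q^k,s^k\rangle .$$

Summing over $k<N$ yields

$$-\langle v,r\rangle_N\lesssim0 .\tag{24}$$

*Combination.* Let $\eta=1/(2b+1)$ and $c=1-\eta/2$. At each $k$, define

$$\mathcal L=(1+\eta)\big(\|v+b\hat w\|^2+\langle v,\hat w\rangle\big)-2\langle v,\hat w+\hat z\rangle-2c\langle v,r\rangle+\eta\big(\|\dot{\hat z}+\hat z\|^2-\|v\|^2\big).$$

By (19), (21), (23), and (24),

$$\sum_{k<N}\mathbb E\mathcal L_k\lesssim-\frac{1-\sigma}{m\gamma}\|v\|_N^2 .\tag{25}$$

On the other hand, completing the square in $v$ gives

$$\mathcal L=\|v+b\hat w-\hat z-cr\|^2+\eta b^2\|\hat w\|^2+2b\langle\hat w,\hat z+cr\rangle-\|\hat z+cr\|^2+\eta\|\dot{\hat z}+\hat z\|^2 .$$

Substituting (20) and using $1-\eta=2b\eta$, we obtain the identity

$$\begin{aligned}\mathcal L={}&\|v+b\hat w-\hat z-cr\|^2+\eta\|\dot{\hat z}+bu\|^2+(\eta/4+c-c^2)\|r\|^2\\&+2b\langle u,\dot u\rangle-2b\eta\big(\langle u,\dot{\hat z}\rangle+\langle\dot u,\hat z\rangle\big)+2\eta\langle\hat z,\dot{\hat z}\rangle .\end{aligned}$$

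The first line is nonnegative. The quadratic form

$$\Phi(u,\hat z)=b\|u\|^2-2b\eta\langle u,\hat z\rangle+\eta\|\hat z\|^2$$

is nonnegative because $b\eta<1$, and the second line equals

$$m\big(\Phi(u^{k+1},\hat z^{k+1})-\Phi(u^k,\hat z^k)\big)-\theta\,\Phi(\dot u^k,\dot{\hat z}^k).$$

Telescoping and using the bounds on $\dot u$ and $\dot{\hat z}$, we get $0\lesssim\sum_{k<N}\mathbb E\mathcal L_k$. Together with (25), this gives

$$\Big(\frac{1-\sigma}{m\gamma}-Cm^{-1/2}\Big)\|v\|_N^2\le C' .$$

The coefficient is positive for $m\ge m_0(\kappa,\sigma)$. The result then follows from (18) and Lemma 3.2. □

Given $m$, $L$, and $\kappa$, let $\gamma^*$ be the supremum of all $\bar\gamma$ such that Algorithm 1 converges whenever Assumption 2.1 holds and $\gamma\le\bar\gamma$. Define $\gamma^*_{\rm cvx}$ in the same way for convex components. Theorems 4.1(b), 5.1, and 5.2 give the following.

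**Corollary 5.1** *For $\kappa>1$ and $m\ge2$,*

$$\frac1{(4+\epsilon\sqrt m)^2}\le L\gamma^*_{\rm cvx}\le\frac1{\epsilon^2(m-1/2)} .$$

*For fixed $\kappa>1$, both $\epsilon^2mL\gamma^*_{\rm cvx}$ and $\epsilon^2mL\gamma^*$ tend to 1 as $m\to\infty$.*

With a fixed metric, random sampling allows much longer steps than the cyclic order [6]. A variable metric can reverse this comparison, as a small refinement of the argument in [1] shows.

**Corollary 5.2** *If $\kappa\ge16$ and $m\ge5$, then the interval*

$$\frac1{\epsilon^2(m-1/2)}<\gamma L<\frac2m$$

*is nonempty. For such $\gamma$, the method with $i_k$ cycling through $1,\dots,m$ converges whenever Assumption 2.1 holds, while Algorithm 1 can fail to converge.*

*Proof* The interval is nonempty because $\epsilon^2\ge9/16>m/(2m-1)$, and Theorem 4.1(b) gives the failure.

For the cyclic order, write $y_i^k=\nabla f_i(x^{\tau_i^k})$. By (3) and (22),

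$$F(x^{k+1})-F(x^k)\le-\frac{\|s^k\|^2}\gamma+\theta\sum_i\Big(\sum_{j=\tau_i^k}^{k-1}\|s^j\|\|s^k\|+\tfrac12\|s^k\|^2\Big).$$

Fix $i$, and sum the bracket over a run of at most $m$ iterations on which $\tau_i^k$ is constant. The result is $\frac12(\sum\|s^j\|)^2\le\frac m2\sum\|s^j\|^2$, with sums over that run. Hence $(1/\gamma-m/2)\sum_k\|s^k\|^2\le\Delta$.

Thus $s^k\to0$, and $z^k\to0$ since the delays are bounded. We conclude as in Lemma 3.2. □

## 6 Convergence Rate Analysis

In this section we determine the effect of the barrier on the linear rate. We use the following assumption, whose growth condition holds if $F$ is $\mu$-strongly convex.

**Assumption 6.1** *Each $f_i$ is convex, the set $\bar{\mathcal X}$ of minimizers of $F$ is nonempty, and, for some $\mu\in\,]0,L]$,*

$$F(x)-\inf F\ge\tfrac\mu2\operatorname{dist}(x,\bar{\mathcal X})^2\qquad\forall x .$$

**Theorem 6.1** *Suppose that Assumptions 2.1 and 6.1 hold and $\gamma L\le1/(16+10\epsilon^2m)$. Then*

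$$\mathbb EF(x^k)-\inf F\le\Big(1+\frac m4\Big)\Delta\Big(1-\frac1{N_*}\Big)^k,\qquad N_*=24m\sqrt\kappa+\frac4\alpha\Big(1+\frac{\bar\lambda}\mu\Big).$$

*Proof* We have $\beta\le1/16$ and $m\delta\le1/10$. By (4) and Lemmas 3.1 and 5.1,

$$\frac{\|z^k+me^k\|^2}{4m}+\frac\beta2Z_k\le\frac{11}{32}Z_k+\frac54m\delta D_k\le\frac{11}{16}\theta\tilde\Gamma_k+\frac18D_k,$$

where the first inequality uses $\|a+a'\|^2\le\frac54\|a\|^2+5\|a'\|^2$. Let

$$W_k=\tfrac14\big(F(x^k)-\inf F\big)+\big(\tfrac34+\tfrac\theta{16}\big)\Gamma_k+m\beta T_k .$$

Add $\frac14$ times (11), $\frac34$ times (12), and (13). Using $\mathbb E_k\Gamma_{k+1}\le\tilde\Gamma_k$, we obtain

$$\mathbb E_kW_{k+1}\le W_k-R_k,\qquad R_k:=\tfrac18(D_k+\alpha G_k)+\tfrac\theta{16}\Gamma_k .\tag{26}$$

We now bound $W_k$ in terms of $R_k$. Taking $q=p^k$ in (10) and using (3) and $\beta/\lambda\le\alpha$, we get

$$\beta T_k\le\tfrac\beta2\|w^k\|^2+\tfrac\beta\lambda G_k\le\sqrt\kappa\,(D_k+\alpha G_k).$$

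Let $\bar x\in\bar{\mathcal X}$ be nearest to $x^k$. The subgradient inequalities at the points $x_i^k$ and $x^k+d^k$ give

$$F(x^k)-F(\bar x)\le\Gamma_k+G_k+\langle w^k,x^k-\bar x\rangle\le\Gamma_k+G_k+\frac{\|w^k\|^2}\mu+\frac\mu4\|x^k-\bar x\|^2 .$$

By Assumption 6.1, the last term is at most half of the left-hand side. Since $\|w^k\|^2\le\bar\lambda D_k/\alpha$, it follows that

$$W_k\le\tfrac32\Gamma_k+\Big(m\sqrt\kappa+\frac{1+\bar\lambda/\mu}{2\alpha}\Big)(D_k+\alpha G_k)\le N_*R_k .$$

By (26), $\mathbb EW_k\le(1-1/N_*)^kW_0$.

Finally, let $u$ minimize $\langle g^0,u-x^0\rangle+\frac12\|u-x^0\|^2+P(u)$. Taking $q=x^0-u-g^0\in\partial P(u)$ in (10) and using $\lambda\ge1$ gives

$$T_0\le P(x^0)-P(u)-\langle g^0,u-x^0\rangle-\tfrac12\|u-x^0\|^2\le F(x^0)-F(u)\le\Delta .$$

Hence $4W_0\le(1+m/4)\Delta$, and the result follows. □

Fix $m$, $L$, $\mu$, $\underline\lambda$, and $\bar\lambda$. Let $\rho(\alpha)$ be the supremum of $\limsup_k(\mathbb EF(x^k)-\inf F)^{1/k}$ over all problems, starting points, and matrices satisfying Assumptions 2.1 and 6.1.

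**Corollary 6.1** *Suppose that $\epsilon^2m\ge1$, $\mu\le\bar\lambda$, and $\underline\lambda\le L$. Let $Q=L/\mu$ and $M=m+(\sqrt\kappa-1)^2mQ$. Then*

$$1-\frac9M\le\inf_{\alpha\in]0,1]}\rho(\alpha)\le1-\frac1{232M}.$$

*Proof* Let $Y=(\sqrt\kappa-1)^2mQ=\kappa\epsilon^2mQ$. For the upper bound, take $\alpha=\underline\lambda/(16+10\epsilon^2m)\le1$ in Theorem 6.1. Since $\sqrt\kappa\le2+(\sqrt\kappa-1)^2$, we get

$$N_*\le48m+24Y+8\kappa Q(16+10\epsilon^2m)\le232M .$$

For the lower bound, Theorem 4.1(a) gives $\rho(\alpha)>1$ if $\gamma>2/(\epsilon^2m)$. Otherwise, take $n=1$, $P\equiv0$, $f_i(x)=\mu x^2/(2m)$, and $H^k=\bar\lambda$. Then $(\mathbb Ex^k,\mathbb Eg^k/\mu)$ satisfies (7) with $h=\mu\gamma/\kappa\le2/Y$.

Let $\omega$ be a root of $\pi_h$ of largest modulus. Then $|\omega|^2\ge1-\theta$. If $4h\le\theta$, then $\pi_h(1-2h)\le0<\pi_h(1)$, so $|\omega|^2\ge1-4h$. By Lemma 4.1(a) and Jensen's inequality,

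$$\rho(\alpha)\ge|\omega|^2\ge1-\min\{1/m,\ 8/Y\}\ge1-9/M .\qquad\square$$

Thus, as $m$ grows, the $O(m+Q)$ guarantee of SAG survives for all $Q$ only if $\kappa=1+O(m^{-1/2})$.

## 7 Numerical Illustration

Table 1 evaluates the bounds of Corollary 5.1 for $m=10^6$. The entries are values of $m\gamma L$, rounded in the safe direction. On this scale, the bound (1) is about 1. They come from the formulas, not from experiments.

**Table 1** Stepsize bounds for convex components with $m=10^6$

| $\epsilon$ | $\kappa$ | Convergence guaranteed up to | Divergence possible from |
|---|---|---|---|
| 0 | 1 | 62500 | (not covered) |
| 0.01 | 1.02 | 5102 | 10001 |
| 0.1 | 1.23 | 92.4 | 100.1 |
| 0.5 | 4 | 3.93 | 4.01 |
| 0.9 | 100 | 1.22 | 1.24 |

Allowing the metric to vary by about 23% reduces the safe stepsize by a factor of more than 600 from the value in [6].

## 8 Conclusions

We have determined how far uniform independent sampling can improve the stepsize bound (1) of Tseng and Yun while keeping their freedom in the choice of $H^k$. For equal Lipschitz constants and fixed $\kappa>1$, the improvement tends to exactly $(1-\kappa^{-1/2})^{-2}$ as $m\to\infty$. The factor $m$ therefore remains in the stepsize and, under the assumptions of Corollary 6.1, in the linear rate.

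Our lower bounds concern the worst admissible matrices, and we have not shown that a particular quasi-Newton formula generates them. They do show that an analysis of such a formula must use more than eigenvalue bounds if it is to keep the stepsize of SAG. For scalar matrices, we have proved divergence only in expectation, and our constant is not claimed to be sharp. The thresholds for nonuniform sampling, and for the random permutations used in the experiments of [1], are not determined here.

## References

1. Tseng, P., Yun, S.: Incrementally updated gradient methods for constrained and regularized optimization. J. Optim. Theory Appl. **160**, 832–853 (2014)
2. Blatt, D., Hero, A.O., Gauchman, H.: A convergent incremental gradient method with a constant step size. SIAM J. Optim. **18**, 29–51 (2007)
3. Vanli, N.D., Gürbüzbalaban, M., Ozdaglar, A.: Global convergence rate of proximal incremental aggregated gradient methods. SIAM J. Optim. **28**, 1282–1300 (2018)
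4. Sun, T., Sun, Y., Li, D., Liao, Q.: General proximal incremental aggregated gradient algorithms: better and novel results under general scheme. arXiv:1910.05093 (2019)
5. Zhu, F., Heath, R.W., Jr., Mitra, A.: A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms. arXiv:2602.05304 (2026)
6. Schmidt, M., Le Roux, N., Bach, F.: Minimizing finite sums with the stochastic average gradient. Math. Program. **162**, 83–112 (2017)
7. Morin, M., Giselsson, P.: Cocoercivity, smoothness and bias in variance-reduced stochastic gradient methods. arXiv:1903.09009 (2019)
8. Driggs, D., Liang, J., Schönlieb, C.-B.: On biased stochastic gradient estimation. arXiv:1906.01133 (2019)
9. Banman, K., Peet-Pare, L., Hegde, N., Fyshe, A., White, M.: Resonance in weight space: covariate shift can drive divergence of SGD with momentum. arXiv:2203.11992 (2022)
10. Hinrichsen, D., Pritchard, A.J.: Mathematical Systems Theory I. Springer, Berlin (2005)
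11. Meissner, E.: Ueber Schüttelerscheinungen in Systemen mit periodisch veränderlicher Elastizität. Schweiz. Bauztg. **72**, 95–98 (1918)
12. Zames, G., Falb, P.L.: Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J. Control **6**, 89–108 (1968)
13. Lessard, L., Recht, B., Packard, A.: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. **26**, 57–95 (2016)
14. Ghadimi, S., Ruszczyński, A., Wang, M.: A single timescale stochastic approximation method for nested stochastic optimization. SIAM J. Optim. **30**, 960–979 (2020)
15. Defazio, A., Bach, F., Lacoste-Julien, S.: SAGA: a fast incremental gradient method with support for non-strongly convex composite objectives. arXiv:1407.0202 (2014)
16. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
17. Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer, Boston (2004)
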